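\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}{\sc Condition}

\def\eps{\varepsilon}
\def\Rb{{\mathbb R}}
\def\Cb{{\mathbb C}}
\def\Eb{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Bc{{\mathcal B}}
\def\Oc{{\mathcal O}}
\def\Sc{{\mathcal S}}
\def\Vc{{\mathcal V}}
\def\Wc{{\mathcal W}}
\def\1{{\mathbf 1}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\Z{{\bf Z}}
\def\U{{\bf U}}
\def\V{{\bf V}}
\def\mds{\medskip}

\title{Conditional copulas indexed by subsets and the identification of conditional margins}
\author{Claude}
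\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what is determined by the conditional copulas of $\X$ given $\Z\in A$, when the Borel subset $A$ varies. Each of them is free of margins. Together, they determine the joint law of $(\X,\Z)$ up to increasing transformations of the components of $\X$, apart from degenerate cases that we characterize exactly. Only continuous margins and atomless covariates are assumed. Boxes alone are not sufficient, even in a Gaussian regression model, whereas unions of two boxes are, under mild conditions. As a consequence, conditional margins can be consistently estimated, on the quantile scale, from ranks computed within subsets.
\end{abstract}

\mds

{\bf MSC 2020:} Primary: 62H05, 62E10; Secondary: 62G05, 62H20.

\section{Introduction}

Conditional copulas go back to Patton~\cite{patton}, whose definition was extended in~\cite{FW}. Let $\X\in\Rb^p$, $p\geq 2$, have continuous margins $F_1,\ldots,F_p$, and let $\Z\in\Rb^q$ be a vector of covariates. For a Borel subset $A$ with $p_A:=\Pb(\Z\in A)>0$, there is a unique copula $C(\cdot|A)$ such that
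$$ \Pb(\X\leq\x\,|\,\Z\in A)=C\big(\Pb(X_1\leq x_1|\Z\in A),\ldots,\Pb(X_p\leq x_p|\Z\in A)\,\big|\,A\big),\qquad \x\in\Rb^p.$$
Such events are used in stress testing and in the study of financial contagion~\cite{DJ2010}. Derumigny and Fermanian~\cite{DF} developed the asymptotic theory of the corresponding empirical copulas and dependence measures, whose rate of convergence is parametric for every $q$. Tests and tree-based choices of the subsets are given in~\cite{DFM}.

\mds

With pointwise events $\Z=\z$, any family of conditional copulas can be combined with any family of conditional margins, so the former says nothing about the latter. One might expect the same with subsets. Indeed, the estimator of $C(\cdot|A)$ only uses ranks within a subsample, and never compares an observation inside $A$ with one outside. Yet the margins are known to leave a trace. Constant pointwise copulas do not make $C(\cdot|A)$ constant~\cite{DF2017}, and Kendall's tau given $A$ is not an average of the taus given smaller events~\cite{DF,DFM}. We ask how much information this trace contains: \emph{does the map $A\mapsto C(\cdot|A)$ determine the law of $(\X,\Z)$, up to increasing transformations of $X_1,\ldots,X_p$?}

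\mds

We have not found this inverse problem in the literature. The closest results characterize particular dependence structures by their behavior under conditioning. For instance, independence is equivalent to the vanishing of correlations on all quantile boxes~\cite{JJP,tarlowski}, and the copulas that are invariant under univariate truncation are described in~\cite{DJ2012}. In these works the conditioning is on $\X$ itself, and there are no unknown conditional margins to recover.

\mds

The answer is positive, with explicit exceptions. Suppose that $\X$ has a density and that the law of $\Z$ is given and atomless. Then identification fails if and only if there are an index $k$ and an interval $I$ of positive probability such that, given $X_k\in I$, the pair $(X_k,\Z)$ is independent of the other components of $\X$. In particular, if the unconditional copula of $\X$ is a nondegenerate Student, Clayton or Gumbel copula, the law is identified, however $\X$ depends on $\Z$.

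\mds

The paper has three parts. Section~\ref{sec:ident} describes all pairs of laws with the same conditional copulas, including singular ones, and deduces a necessary and sufficient condition for identification. It also shows that the law of $\Z$ can be recovered. Section~\ref{sec:boxes} shows that single boxes do not identify the law, but unions of two boxes do. Section~\ref{sec:ranks} applies these results to inference from ranks. The longer proofs are in the appendix.

\section{Identification from families of Borel subsets}
\label{sec:ident}

\subsection{Transformations that preserve all conditional copulas}

Set $U_k:=F_k(X_k)$. The law of $(\U,\Z)$ will be called the \emph{model}. Thus, a model is any law on $[0,1]^p\times\Rb^q$ whose first $p$ margins are uniform. Conditional copulas depend only on the model, which is therefore the most we can recover. Two models with the same covariate law are realized on one probability space, as $(\U,\Z)$ and $(\tilde\U,\Z)$. A tilde always refers to the second one. The unconditional copula is denoted by $C$.

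\mds

It is convenient to replace subsets by weights. A \emph{weight} is a Borel map $w\geq 0$ with $\Eb[w(\Z)]=1$. Let $\Pb_w$ have density $w(\Z)$ with respect to $\Pb$, and set
$$F^w_k(x):=\Pb_w(U_k\leq x),\qquad V_k^w:=F_k^w(U_k).$$
The law of $\V^w$ under $\Pb_w$ is a copula $C_w$. The weight $w=\1_A/p_A$ gives $C(\cdot|A)$.

\mds

Two obstructions to identification are easily seen when $p=2$. If $U_2$ is independent of $(U_1,\Z)$, every $C_w$ is the independence copula $\Pi$. If $U_1=U_2$, every $C_w$ is the comonotone copula. In both cases, the law of $U_1$ given $\Z$ is invisible. The next definition localizes and combines these examples.

\mds

A \emph{cell} is a pair $(k,I)$, where $k\in\{1,\ldots,p\}$ and $I\subset(0,1)$ is a nonempty open interval, together with an \emph{orientation}, that is, one of the two affine bijections $\theta:I\to(0,1)$. The cell is \emph{occupied} when $U_k\in I$, and its \emph{position} is then $\theta(U_k)$. A \emph{system} $\Sc$ is a family of cells in which the intervals with the same index $k$ are disjoint. It is at most countable. Let $\Y^{\Sc}$ be the vector obtained from $\U$ by replacing each component that occupies a cell of $\Sc$ with the midpoint of this cell. We say that $\Sc$ is \emph{free} if
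\begin{enumerate}[(F1)]
\item almost surely, all the occupied cells of $\Sc$ have the same position;
\item for every cell $(k,I)$ of $\Sc$, given $U_k\in I$, the pair $(U_k,\Z)$ is independent of $\Y^{\Sc}$.
\end{enumerate}
The empty system is free. In the first example above, the cell $(1,(0,1))$ forms a free system. In the second one, so do the two cells $(1,(0,1))$ and $(2,(0,1))$.

\mds

To \emph{erase} a free system, keep $(\Y^{\Sc},\Z)$ and replace the common position with an independent uniform variable. The result is a model for which $\Sc$ is still free.

\begin{lemma}
\label{lem:erase}
Let $\Sc$ be free and let $w$ be a weight. Then $C_w$ depends only on $w$, $\Sc$ and the law of $(\Y^{\Sc},\Z)$. In particular, erasing $\Sc$ does not change $C_w$. If a cell of $\Sc$ is occupied with positive $\Pb_w$-probability, then $C_w$, seen as a model with a constant covariate, has a nonempty free system.
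\end{lemma}

The proof is in Section~\ref{proof:erase}.

\subsection{Models with the same conditional copulas}

Our main result states that free systems account for every ambiguity.

\begin{thm}
\label{thm:main}
For two models $(\U,\Z)$ and $(\tilde\U,\Z)$, the following are equivalent.
\begin{enumerate}[(i)]
\item $C_w=\tilde C_w$ for every weight $w$.
\item For some $\eps>0$, $C_w=\tilde C_w$ for every weight $w$ with $\|w-1\|_\infty<\eps$.
\item There are a free system of the first model and a free system of the second one whose erasures yield the same model.
\end{enumerate}
If the law of $\Z$ is atomless, they are also equivalent to each of the following.
\begin{enumerate}[(i),start=4]
\item $C(\cdot|A)=\tilde C(\cdot|A)$ for every Borel subset $A$ with $p_A>0$.
\item For some $\pi\in(0,1)$, $C(\cdot|A)=\tilde C(\cdot|A)$ for every Borel subset $A$ with $p_A=\pi$.
\end{enumerate}
\end{thm}

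The proof is in Section~\ref{proof:main}. Its idea is the following. When the weight moves along a segment $w+th$, the rank $F_k^{w+th}(x)$ of a fixed point $x$ moves along a straight line, and the partial moments of the copula are polynomials in $t$ along this line. Two models with different conditional margins produce two families of such lines. An algebraic argument (Appendix~\ref{app:lines}) then forces the partial moments to be polynomials in both variables. This leaves only independence, comonotonicity and countermonotonicity in the region where the margins differ.

\begin{cond}
\label{cond:rigid}
The only free system of the model is the empty one.
\end{cond}

Such a model is called \emph{rigid}. A copula is rigid if it is so as a model with a constant covariate.

\begin{cor}
\label{cor:iff}
Fix the law of $\Z$. A rigid model is determined by its copulas $C_w$. If the law of $\Z$ is atomless, a model is determined by the map $A\mapsto C(\cdot|A)$ if and only if Condition~\ref{cond:rigid} holds.
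\end{cor}

\begin{proof}
If the first model in (iii) is rigid, it equals the erasure of the second one. The second system is then free for the first model, hence empty, and the two models coincide.

Conversely, let $\Sc$ be free and nonempty, and let $T^*$ be an independent uniform variable. For each cell $(k,I)$, the law $\nu$ of $\Z$ given $U_k\in I$ is atomless. Choose a subset $A_\nu$, depending on $\nu$ only, with $\nu(A_\nu)=1/2$. By (F2), cells that are occupied together with positive probability have the same $\nu$. Keep $(\Y^\Sc,\Z)$ and give the occupied cells either the position $T^*$ or the position $\{T^*+\1(\Z\in A_\nu)\}/2$. This defines two different models for which $\Sc$ is free. By Lemma~\ref{lem:erase}, both have the original conditional copulas.
\end{proof}

No regularity is required of the competing model in this statement. Moreover, Condition~\ref{cond:rigid} is easy to check.

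\begin{prop}
\label{prop:criteria}
\begin{enumerate}[(a)]
\item If $C$ is rigid, so is the model.
\item Suppose that no bivariate margin of $C$ gives positive mass to a straight line. Then Condition~\ref{cond:rigid} fails if and only if, for some cell $(k,I)$, the pair $(U_k,\Z)$ is independent of $\U_{-k}:=(U_j)_{j\neq k}$ given $U_k\in I$.
\item If $C$ has a real analytic density on $(0,1)^p$ and no $U_k$ is independent of $\U_{-k}$, then $C$ is rigid.
\end{enumerate}
\end{prop}

\begin{proof}
A free system remains free when $\Z$ is dropped, which gives (a). In (b), (F1) means that almost surely at most one cell is occupied, and (F2) is then the stated independence. For (c), apply (b) to $C$: an analytic density that does not depend on $u_k$ for $u_k\in I$ does not depend on $u_k$ at all.
\end{proof}

Part (c) covers the nonsingular Student copulas and the Clayton, Gumbel and Frank copulas with positive dependence. It also covers the nonsingular Gaussian copulas in which each component is correlated with some other one.

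\mds

For instance, take $Z\sim{\mathcal N}(0,1)$ and, given $Z$, let $X_1,X_2$ be independent ${\mathcal N}(Z,1)$ variables, as in~\cite[Remark 1]{DF2017}. All the pointwise conditional copulas equal $\Pi$. Nonetheless, the model is determined by the copulas $C(\cdot|A)$, and even by those with $p_A=0.99$.

\begin{rem}
When $\Z$ takes finitely many values, weights are mixing proportions. Consider the mixtures of finitely many laws with continuous margins, the proportions ranging over a nonempty open subset of the open simplex. If one of these mixtures has a rigid copula, then their copulas determine the component laws, up to common increasing transformations of the coordinates.
\end{rem}

\subsection{Unknown law of the covariates}

So far, the probabilities $p_A$ were given. They can be recovered too, once we know which of them are positive.

\begin{thm}
\label{thm:cov}
Let $(\U,\Z)$ and $(\tilde\U,\tilde\Z)$ be two models whose covariate laws are atomless and have the same null sets. Suppose that $C(\cdot|A)=\tilde C(\cdot|A)$ whenever $p_A>0$, and that this copula is not the same for all $A$. Then $\Z$ and $\tilde\Z$ have the same law. If one of the models is rigid, they coincide.
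\end{thm}

The proof is in Section~\ref{proof:cov}.

\section{Identification from boxes}
\label{sec:boxes}

\subsection{A single box}

In applications, $A$ is usually a box, that is, a product of intervals. Boxes determine a probability measure, but $C(\cdot|A)$ is not additive in $A$, and boxes do not suffice here.

\begin{prop}
\label{prop:onebox}
For every $q$, there are two different rigid models, with $p=2$ and $\Z$ uniform on $[0,1]^q$, that have the same conditional copula on every box of positive probability.
\end{prop}

\begin{proof}
Let $(e_1,e_2)$ be a Gaussian vector with standard margins and correlation $1/2$, independent of $\Z$. Set $X_k=e_k+Z_1$ and $\tilde X_k=e_k-Z_1$. Both models are rigid by Proposition~\ref{prop:criteria}. They differ, because $\Eb[U_1|Z_1]$ is strictly increasing and $\Eb[\tilde U_1|Z_1]$ is strictly decreasing. Given that $\Z$ lies in a box, $Z_1$ is uniform on an interval, with center $c$ say, so $-Z_1$ has the law of $Z_1-2c$. The conditional laws of $\X$ and $\tilde\X$ are then translates of each other.
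\end{proof}

Thus, copulas on boxes may not even reveal the sign of a regression effect.

\subsection{Unions of two boxes}

Let $H_\z$ be the law of $\U$ given $\Z=\z$.

\begin{cond}
\label{cond:cont}
The margins of $\Z$ are continuous, and so are the margins of $H_\z$ for almost every $\z$.
\end{cond}

\begin{thm}
\label{thm:twobox}
Let $(\U,\Z)$ and $(\tilde\U,\Z)$ satisfy Condition~\ref{cond:cont}, and let the copula of $H_\z$ be rigid for almost every $\z$. If $C(\cdot|A)=\tilde C(\cdot|A)$ for every union $A$ of two boxes with $p_A>0$, then the two models coincide.
\end{thm}

The proof is in Section~\ref{proof:twobox}. The models of Proposition~\ref{prop:onebox} satisfy Condition~\ref{cond:cont} and have rigid pointwise copulas. Hence the number two is optimal in every dimension $q$.

\section{Application to inference from within-subset ranks}
\label{sec:ranks}

Assume that the law of $\Z$ is known and atomless. For each subset $A_j$ in a list, a sample is drawn from the law of $\X$ given $\Z\in A_j$, and only its componentwise ranks are disclosed. In particular, the samples may have been measured on different unknown scales, and the covariates are not recorded. We can still compute the empirical copulas $\hat C_n(\cdot|A_j)$ of~\cite{DF}. If each sample size tends to infinity with $n$, each of them is strongly uniformly consistent, by the Glivenko--Cantelli theorem.

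\mds

Let $(A_j)_{j\geq1}$ enumerate the finite unions of boxes with rational vertices that have positive probability. For a model $Q$ with the given covariate law and with conditional copulas $C_Q$, set
$$L_n(Q):=\sum_{j\geq1}2^{-j}\,\|C_Q(\cdot|A_j)-\hat C_n(\cdot|A_j)\|_\infty .$$

\begin{cor}
If the true model $Q_0$ satisfies Condition~\ref{cond:rigid}, then, almost surely, every sequence of minimizers $\hat Q_n$ of $L_n$ converges weakly to $Q_0$.
\end{cor}

\begin{proof}
The models with the given covariate law form a weakly compact set. On this set, $Q\mapsto C_Q(\cdot|A)$ is continuous, because $\1_A(\Z)$ is an $L^1$-limit of bounded continuous functions of $\Z$. Define $L$ as $L_n$, with the true copulas in place of their estimators. Then $L(\hat Q_n)\leq 2L_n(Q_0)\to0$ almost surely. Every limit point of $(\hat Q_n)$ has the true conditional copulas on all the $A_j$, hence on all Borel subsets by approximation. It equals $Q_0$ by Corollary~\ref{cor:iff}.
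\end{proof}

Although each copula is estimated at the parametric rate, the margins are harder to recover.

\begin{prop}
\label{prop:rate}
Let $p=2$, and let $g$ take the values $\pm1$, with $\Eb[g(\Z)]=0$. There is $\kappa>0$ with the following property. For any fixed subsets, any independent samples of total size $n$ and any estimator of $\Eb[g(\Z)U_1]$ based on the within-sample ranks, there is a rigid model under which the error is at least $\kappa n^{-1/4}$ with probability at least $1/4$.
\end{prop}

\begin{proof}
Set $c(u,v)=1+(1-2u)(1-2v)/2$. For $|s|\leq1/2$, the density
$$f_s(u,v):=c\big(u+su(1-u),v\big)\{1+s(1-2u)\}\geq 1/4$$
has the copula density $c$. In the model $Q_\delta$, let $\U$ have the density $f_{\delta g(\Z)}$ given $\Z$. It is rigid for small $\delta$ by Proposition~\ref{prop:criteria}, and $\Eb[g(\Z)U_1]=-\delta/6$. Given $\Z\in A$, a Taylor expansion shows that the density of $\U$ is $f_{\delta\mu}+O(\delta^2)$, where $\mu=\Eb[g(\Z)|\Z\in A]$, uniformly in $A$ and $(u,v)$. The ranks of a sample from $f_{\delta\mu}$ have the same law as when $\delta=0$. Therefore, the Kullback--Leibler divergence of the data under $Q_\delta$ from the data with $\delta=0$ is $O(n\delta^4)$. Take $\delta=12\kappa n^{-1/4}$, with $\kappa$ small. By Pinsker's inequality, the total variation distance is at most $1/2$, and Le Cam's two-point argument concludes.
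\end{proof}

\section{Conclusion}

Conditional copulas indexed by subsets do not separate dependence from marginal effects. Except for free systems, they encode the whole model. This should be kept in mind when subsets are selected for the heterogeneity of their copulas, as proposed in~\cite{DF,DFM}.

\mds

Two questions are left open. We do not know whether the rate $n^{-1/4}$ of Proposition~\ref{prop:rate} can be attained over natural smoothness classes. We also have no description of all the pairs of models that agree on single boxes.

\appendix

\section{Proofs}

We use without further mention that the copulas of laws with continuous margins converge uniformly when these laws converge weakly to a law with continuous margins.

\subsection{Proof of Lemma~\ref{lem:erase}}
\label{proof:erase}

Properties (F1) and (F2) still hold under $\Pb_w$, since $w(\Z)$ is a function of $\Z$. Let $T$ be the common position. For a cell $(k,I)$ with $\Pb_w(U_k\in I)>0$, let $\Phi$ be the continuous cdf of $T$ under $\Pb_w(\cdot|U_k\in I)$. By (F2), $\Phi$ is the conditional cdf of $T$ given $\Y^\Sc$ on the event $U_k\in I$. It is therefore the same for cells that are occupied together with positive $\Pb_w$-probability.

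On the event $U_k\in I$, the variable $V_k^w$ has the position $\Phi(T)$ in the interval $F_k^w(I)$, oriented like $I$. Given $\Y^\Sc$, these positions are thus equal and uniform. A component that occupies no cell satisfies $V_j^w=F_j^w(Y_j^\Sc)$. Finally, $F_j^w(x)=\Pb_w(Y_j^\Sc\leq x)$ at every point $x$ outside the cells, in particular at their endpoints. This describes the law of $\V^w$ in terms of the law of $(\Y^\Sc,\Z)$. It also shows that the interiors of the nondegenerate intervals $F_k^w(I)$ form a free system of $C_w$. $\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Lemma~\ref{lem:erase} gives (iii)$\Rightarrow$(i). The implications (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iv)$\Rightarrow$(v) are obvious.

Suppose that the law of $\Z$ is atomless, and let $f:\Rb^q\to[0,1]$ be Borel. In each half-open dyadic cube $K$ of side $2^{-n}$, choose a subset of probability $\Eb[(f\1_K)(\Z)]$. The union $A_n$ of these subsets satisfies
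\begin{equation}
p_{A_n}=\Eb[f(\Z)],\qquad \Eb[(\1_{A_n}g)(\Z)]\longrightarrow\Eb[(fg)(\Z)]\quad\text{whenever }\Eb|g(\Z)|<\infty.
\label{eq:approx}
\end{equation}
The convergence is clear for bounded uniformly continuous $g$, and such functions are dense. If $w\leq1/\pi$, take $f=\pi w$. Then $C(\cdot|A_n)\to C_w$ in both models, which proves (v)$\Rightarrow$(ii).

\mds

It remains to prove (ii)$\Rightarrow$(iii), for an arbitrary law of $\Z$. We may take $\eps\leq1/2$. Let $\Wc$ be the set of weights with $\|w-1\|_\infty<\eps$. It spans the bounded Borel functions. For $w\in\Wc$, $F_k^w$ is a bi-Lipschitz increasing bijection of $[0,1]$. The assumption is symmetric, so the conclusions below hold in both models.

\mds

\emph{Step 1: the region where the margins differ.}
Let $O_k$ be the set of $x\in[0,1]$ such that $F_k^w(x)\neq\tilde F_k^w(x)$ for some $w\in\Wc$. Equivalently, the measures $\Pb(U_k\leq x,\Z\in\cdot)$ and $\Pb(\tilde U_k\leq x,\Z\in\cdot)$ differ. It is an open subset of $(0,1)$. The connected components of $O_1,\ldots,O_p$, oriented arbitrarily for now, form a system $\Oc$. Write $\Y=\Y^\Oc$ and $\tilde\Y=\tilde\Y^\Oc$.

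The maps $F_k^w$ and $\tilde F_k^w$ agree outside $O_k$, so they send a cell $I$ onto the same interval $I^w$. Hence $\Y$ is the same function of $\V^w$ as $\tilde\Y$ is of $\tilde\V^w$. By (ii),
\begin{equation}
(\V^w,\Y)\ \text{and}\ (\tilde\V^w,\tilde\Y)\ \text{have the same law under }\Pb_w,\qquad w\in\Wc.
\label{eq:same}
\end{equation}
In particular, $(\Y,\Z)$ and $(\tilde\Y,\Z)$ have the same law.

Call a cell of $\Oc$ \emph{active} in a model if, given that it is occupied, its position is not independent of $\Z$. Each cell $(k,I)$ is active in at least one model. Otherwise, $\Pb(U_k\leq x,\Z\in A)$ and $\Pb(\tilde U_k\leq x,\Z\in A)$ would both be affine in $x\in I$, with the same values at the endpoints.

\mds

\emph{Step 2: polynomial regressions.}
Fix a cell $(k,I)$ of $\Oc$, an index $j\neq k$, an integer $m\geq0$ and an event $G=\{\Y\in B\}$. Its counterpart in the second model is $\{\tilde\Y\in B\}$. By~(\ref{eq:same}),
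$$R(w,u):=\Eb_w\big[\1(V_k^w\leq u)\,(V_j^w)^m\,\1_G\big]$$
is the same in both models. Moreover,
\begin{equation}
R\big(w,F_k^w(x)\big)=\Eb\big[w(\Z)\,\1(U_k\leq x)\,F_j^w(U_j)^m\,\1_G\big].
\label{eq:R}
\end{equation}
Fix $w\in\Wc$ and a bounded $h$ with $\Eb[h(\Z)]=0$, and set
$$a(u):=\Eb[h(\Z)\1(V_k^w\leq u)],\qquad \tilde a(u):=\Eb[h(\Z)\1(\tilde V_k^w\leq u)].$$
These functions are Lipschitz and agree at the endpoints of $I^w$. If $u=F_k^w(x)$, then $F_k^{w+th}(x)=u+ta(u)$. Since $F_j^w$ is linear in $w$, (\ref{eq:R}) shows that $R(w+th,u+ta(u))$ is a polynomial in $t$ of degree at most $m+1$, as long as $w+th\in\Wc$. The same holds with $\tilde a$. So Lemma~\ref{lem:lines} applies to $(t,u)\mapsto R(w+th,u)$ on each component of $\{a\neq\tilde a\}\cap I^w$.

Every $u_0\in I^w$ lies in such a component for some $h$. Otherwise, write $u_0=F_k^w(x)=\tilde F_k^w(\tilde x)$. Taking $h=w'-w$ gives $F_k^{w'}(x)=\tilde F_k^{w'}(\tilde x)$ for all $w'\in\Wc$. The choice $w'=1$ yields $x=\tilde x$, which contradicts $x\in O_k$. Therefore $R(w,\cdot)$ is a polynomial of degree at most $m+1$ near each point of $I^w$, hence on $I^w$. Let $\gamma(w)$ be its coefficient of $u^{m+1}$.

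We claim that $\gamma$ is constant. Suppose first that $F_k^w\not\equiv\tilde F_k^w$ on $I$. Apply Lemma~\ref{lem:lines} with the base weight $1$, the direction $h=w-1$, the Lipschitz constant $\|h\|_\infty$ and $\tau=\eps/\|h\|_\infty>1$. In a polynomial in $(t,u)$ of total degree at most $m+1$, the coefficient of $u^{m+1}$ does not depend on $t$. Thus $\gamma(w)=\gamma(1)$. At least one weight $w_0\in\Wc$ is of this kind. Any other $w\in\Wc$ is the limit of the weights $(1-\delta)w+\delta w_0$, which are of this kind too. Finally, $\gamma$ is continuous, being a divided difference of the quantities~(\ref{eq:R}) taken at $m+2$ fixed points $x\in I$. This proves the claim.

Differentiating in $u$, we obtain:
\begin{enumerate}[(P)]
\item[(P)] for almost every $u\in I^w$, $\Eb_w[(V_j^w)^m\1_G\,|\,V_k^w=u]$ equals a polynomial in $u$ of degree at most $m$, whose coefficient of $u^m$ does not depend on $w\in\Wc$.
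\end{enumerate}
With $m=0$, there is a constant $\kappa$ such that $\Pb_w(G|U_k)=\kappa$ on $\{U_k\in I\}$ for all $w\in\Wc$. Since $\Wc$ spans the bounded functions and $B$ is arbitrary,
\begin{equation}
\text{given }U_k\in I,\text{ the pair }(U_k,\Z)\text{ is independent of }\Y.
\label{eq:indep}
\end{equation}

\emph{Step 3: the copula of a pair of cells does not depend on the weight.}
Call two distinct cells $(k,I)$ and $(j,J)$ of $\Oc$ \emph{neighbors} if they are occupied together with positive probability. Fix such a pair, and an event $G=\{\Y\in B\}$ of positive probability with $B\subset\{\y:y_k\in I,\ y_j\in J\}$. Let $S,T$ be the positions of $U_k,U_j$ in $I,J$. Let $S^w,T^w$ be those of $V_k^w,V_j^w$ in $I^w,J^w$.

By (P) with $m=0$, applied to each cell, $S^w$ and $T^w$ are uniform under $\Pb_w(\cdot|G)$, and $\Pb_w(G)=\kappa|I^w|=\kappa'|J^w|$ for positive constants $\kappa,\kappa'$. So $|I^w|/|J^w|$ is constant. By (P) again, $\Eb_w[(T^w)^m|S^w=s,G]$ is a polynomial of degree at most $m$, whose coefficient $\rho_m$ of $s^m$ does not depend on $w$. The same holds with the two cells exchanged.

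We now use the classical diagonal expansion argument of Lancaster~\cite{lancaster}. Let $(P_m)$ be the orthonormal Legendre polynomials on $(0,1)$. If $m\neq n$, conditioning on the variable that carries the higher degree gives $\Eb_w[P_m(S^w)P_n(T^w)|G]=0$. If $m=n$, this expectation is $\rho_m$. Hence the joint cdf $D$ of $(S^w,T^w)$ under $\Pb_w(\cdot|G)$ does not depend on $w$. By~(\ref{eq:same}), it is the same in both models.

Write $S^w=\Phi^w(S)$ and $T^w=\Psi^w(T)$. The increasing homeomorphisms $\Phi^w,\Psi^w$ of $[0,1]$ are the cdfs of $S,T$ under $\Pb_w(\cdot|G)$, and
\begin{equation}
\Pb_w(S\leq s,T\leq r\,|\,G)=D\big(\Phi^w(s),\Psi^w(r)\big).
\label{eq:block}
\end{equation}
Since $\Pb_w$ and $\Pb$ are equivalent, $(\Phi^w,\Psi^w)$ maps the support of $D$ onto itself.

Let $g$ be bounded, with $\Eb[g(\Z)|G]=0$, and take $w$ proportional to $1+tg$, for $t$ in a small interval $(-\tau,\tau)$. Then $\Phi^w(s)=s+ta(s)$ and $\Psi^w(r)=r+tb(r)$, where from now on
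$$a(s):=\Eb[g(\Z)\1(S\leq s)|G],\qquad b(r):=\Eb[g(\Z)\1(T\leq r)|G].$$
Both functions vanish at $0$ and $1$. By~(\ref{eq:block}),
\begin{equation}
t\mapsto D\big(s+ta(s),r+tb(r)\big)\ \text{is affine on }(-\tau,\tau),\quad\text{for all }s,r.
\label{eq:affine}
\end{equation}

\emph{Step 4: this copula is $\Pi$, the comonotone copula $D^+$ or the countermonotone copula $D^-$.}
Exchanging the models if necessary, assume that $(k,I)$ is active in the first one. By~(\ref{eq:indep}), we can choose $g$ with $a\not\equiv0$.

Let $I'$ and $J'$ be components of $\{a\neq0\}$ and $\{b\neq0\}$. We first show that the support of $D$ meets $I'\times J'$, if at all, in one diagonal of this rectangle. For $(u,v)\in I'\times J'$, define $(s_t,r_t)\in I'\times J'$ by
$$s_t+ta(s_t)=u,\qquad r_t+tb(r_t)=v.$$
The ratio $\sigma_t(u,v):=b(r_t)/a(s_t)$ is continuous in $(t,u,v)$. By~(\ref{eq:affine}), $D$ is affine near $(u,v)$ along the line through this point with slope $\sigma_t(u,v)$.

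Suppose that $\sigma_t(u,v)$ varies with $t$. By the intermediate value theorem, there are a disc around $(u,v)$ and an open interval of slopes that are attained at every point of the disc. Then $D$ is affine on all the chords with these slopes. A function that is affine in two directions is locally of the form $c_0+c_1x+c_2y+c_3xy$ in the corresponding coordinates, and a third direction forces $c_3=0$. So $D$ is affine near $(u,v)$, and this point is outside the support.

At a point $(u,v)$ of the support, we therefore have $\sigma_t=\sigma:=b(v)/a(u)$ for all $t$. With $\ell(s):=v+\sigma(s-u)$, this gives $r_t=\ell(s_t)$ and $b(r_t)=\sigma a(s_t)$. The points $(s_t,r_t)$ belong to the support, and $s_t$ covers a neighborhood of $u$. The same argument applies at every point of
$$\{s\in I':\ (s,\ell(s))\in\operatorname{supp}D,\ \ b(\ell(s))=\sigma a(s)\}.$$
This nonempty set is thus open and closed in $I'$, so it equals $I'$. Then $b\circ\ell$ vanishes at the endpoints of $I'$ and nowhere in between, which means $\ell(I')=J'$. The sign of $\sigma$ is that of $b/a$ on $I'\times J'$, so only one diagonal can occur.

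\mds

Now fix $I'$, and condition on $G$ and $S\in I'$. Define a random affine function $\Lambda$ as follows. If $b(T)=0$, it is the constant $T$. If $T$ lies in a component $J'$ of $\{b\neq0\}$, its graph contains the above diagonal of $I'\times J'$. Then $T=\Lambda(S)$ almost surely. When $b(r)=0$, (\ref{eq:affine}) shows that $D(\cdot,r)$ is affine on $I'$. Hence $S$ is independent of $T^+:=\min\{r\geq T:b(r)=0\}$. It is therefore independent of $\Lambda$, which is almost surely a function of $T^+$.

Let $\lambda$ be the law of $\Lambda$. We have obtained
$$\Eb[T^m\,|\,S=s,G]=\int\ell(s)^m\,\lambda(d\ell),\qquad m\geq0,$$
for almost every $s\in I'$. Both sides are polynomials on $(0,1)$, so the identity extends to this interval. A compactly supported law is determined by its moments. Therefore, for almost every $s\in(0,1)$, the law of $T$ given $S=s$ and $G$ is the image of $\lambda$ by $\ell\mapsto\ell(s)$.

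If $\lambda$ is carried by constant functions, then $D=\Pi$. Otherwise $b\not\equiv0$, and there is a similar representation of the law of $S$ given $T$. The nonconstant part of $\lambda$ is discrete, and the graphs of its atoms are exactly the lines to which $D$ gives positive mass. By the two representations, such an atom $\ell$ and its inverse both map $[0,1]$ into itself. So $\ell(s)=s$ or $\ell(s)=1-s$. Since $T$ is uniform,
$$D=\kappa_0\Pi+\kappa_+D^++\kappa_-D^-$$
with nonnegative coefficients. The support of $D$ does not fill the rectangles $I'\times J'$, so $\kappa_0=0$. If $\kappa_+\kappa_->0$, the support is the union of the two diagonals, and $(\Phi^w,\Psi^w)$ must fix their crossing point. Then $\Phi^w(1/2)=1/2$ for every $w\in\Wc$, in both models. The midpoint of $I$ would not belong to $O_k$, a contradiction. Hence $D\in\{\Pi,D^+,D^-\}$.

\mds

These three laws are mutually singular, and the law $D$ obtained for $G$ is absolutely continuous with respect to the one obtained for $\{U_k\in I,U_j\in J\}$. So $D$ does not depend on $G$. Call the two neighbors \emph{linked} if $D\neq\Pi$.

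If $D=\Pi$, then~(\ref{eq:affine}) gives $a\equiv0$ or $b\equiv0$, for every $g$ and in each model. A vector space is not the union of two proper subspaces, so one of these alternatives holds for all $g$. By~(\ref{eq:indep}), at most one of the two cells is active in each model. If $(j,J)$ is inactive, then $\Psi^w$ is the identity for all $w\in\Wc$, and~(\ref{eq:block}) shows that
\begin{equation}
\text{given }G,\ T\text{ is uniform and independent of }(S,\Z).
\label{eq:inactive}
\end{equation}

\emph{Step 5: construction of the free systems.}
We first choose the orientations. For a cell $(k,I)$ of $\Oc$, with positions $S$ and $\tilde S$ in the two models, consider the signed measure
$$\Delta(A):=\Pb(S\leq1/2,\Z\in A\,|\,U_k\in I)-\Pb(\tilde S\leq1/2,\Z\in A\,|\,\tilde U_k\in I).$$
It is nonzero, because $O_k$ contains the midpoint of $I$ but not its endpoints. Reversing the orientation changes its sign. Enumerate the boxes with rational vertices, and orient every cell so that the first nonzero value of $\Delta$ in this list is positive. By~(\ref{eq:indep}), neighbors with $D=D^-$ would have opposite measures $\Delta$, which is now impossible. So linked cells have equal positions whenever both are occupied, in both models.

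Let $\Sc$ and $\tilde\Sc$ be the sets of cells that are active in the first and in the second model. By~(\ref{eq:indep}), two linked cells are both in $\Sc$ or both outside. Of two neighbors that are not linked, exactly one is in $\Sc$, since each is active in some model and at most one is active in each model. The same holds for $\tilde\Sc$. Almost surely, the occupied cells thus form at most two classes of mutually linked cells: those in $\Sc$, with a common position $S$, and the others, with a common position $T$.

Whenever $T$ is defined, it is uniform conditionally on $\Y$, $\Z$ and, if it is defined, $S$. To see this, treat separately each of the countably many possible sets of occupied cells. When both classes are present, use~(\ref{eq:inactive}), where $G$ is arbitrary. When only the second class is present, use~(\ref{eq:indep}) and the inactivity of its cells.

The system $\Sc$ satisfies (F1). The vector $\Y^\Sc$ is a function of $\Y$ and $T$, so the previous paragraph and~(\ref{eq:indep}) give (F2). After $\Sc$ is erased, the model is the following: draw $(\Y,\Z)$, then give an independent uniform position to each class of linked occupied cells. This description is symmetric in the two models. Hence $\tilde\Sc$ is free for the second model, and erasing it yields the same law. $\Box$

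\subsection{Proof of Theorem~\ref{thm:cov}}
\label{proof:cov}

Let $w=1+h$ be a bounded weight for the first model such that $\mu:=\Eb[h(\tilde\Z)]\neq0$. For small $t$, apply~(\ref{eq:approx}) with $f=(1+th)/2$. The law of $\tilde\Z$ has a density with respect to that of $\Z$, so the same subsets $A_n$ serve in both models. We get $C_{1+th}=\tilde C_{(1+th)/(1+t\mu)}$.

Consider a mixed moment of order $m=m_1+\cdots+m_p$ of this copula. In the first model, it is the polynomial in $t$
$$\Eb\Big[\{1+th(\Z)\}\prod_{k=1}^pF_k^{1+th}(U_k)^{m_k}\Big].$$
In the second one, it is a polynomial of degree at most $m+1$ divided by $(1+t\mu)^{m+1}$. These rational functions coincide, so the first polynomial is bounded at infinity, hence constant. Taking $t=1$ gives $C_w=C$.

If the covariate laws differ, such a weight $w_0$ exists. Every bounded weight $w$ with $\Eb[w(\tilde\Z)]=1$ is the limit of the weights $(1-\delta)w+\delta w_0$, to which the argument applies. Then $C(\cdot|A)=C$ for all $A$, a contradiction. The last assertion follows from Corollary~\ref{cor:iff}. $\Box$

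\subsection{Proof of Theorem~\ref{thm:twobox}}
\label{proof:twobox}

Let $K(\z,r)$ be the closed cube with center $\z$ and side $r$. By the Besicovitch differentiation theorem~\cite[Chapter 10]{WZ}, for every bounded Borel $g$, we have $\Eb[g(\Z)|\Z\in K(\z,r)]\to g(\z)$ as $r\to0$, for almost every $\z$ under the law of $\Z$. Apply this to the conditional cdfs at rational points. For $\z$ in a set $E$ of probability one, the laws of $\U$ and $\tilde\U$ given $\Z\in K(\z,r)$ converge weakly to $H_\z$ and $\tilde H_\z$. We may assume that $E$ lies in the support of $\Z$ and that the pointwise assumptions hold on $E$.

Fix distinct $\z,\z'\in E$ and $t\in(0,1)$. The probability of $K(\z,r)$ is positive, continuous in $r$, and tends to zero with $r$. We can therefore choose disjoint shrinking cubes around $\z$ and $\z'$ whose probabilities are in the ratio $t/(1-t)$. In the limit, $tH_\z+(1-t)H_{\z'}$ and $t\tilde H_\z+(1-t)\tilde H_{\z'}$ have the same copula.

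Consider the model of a vector drawn from $H_\z$ or $H_{\z'}$ according to a fair coin, the coin being the covariate. It is rigid by Lemma~\ref{lem:erase}, since any cell is occupied with positive probability for one of the two outcomes. By Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}, it coincides with the model built from $\tilde H_\z$ and $\tilde H_{\z'}$.

In particular, $H_\z$ and $\tilde H_\z$ have the same copula. Let $F_k(\cdot|\z)$ be the $k$-th margin of $H_\z$. For $u\in(0,1)$, the quantity
$$F_k\big(F_k^{-1}(u|\z)\,\big|\,\z'\big)=H_{\z'}\{\x:F_k(x_k|\z)<u\}$$
depends only on the model with the binary covariate. It is thus the same with tildes. Integrate over $\z'$ with respect to the law of $\Z$. Since $U_k$ and $\tilde U_k$ are uniform, we obtain $F_k^{-1}(u|\z)=\tilde F_k^{-1}(u|\z)$. Hence $H_\z=\tilde H_\z$ for every $\z\in E$. $\Box$

\section{Functions that are polynomial along two families of lines}
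\label{app:lines}

\begin{lemma}
\label{lem:lines}
Let $a,\tilde a$ be $L$-Lipschitz functions on $[\alpha,\beta]$ that agree at $\alpha$ and $\beta$ and nowhere else. Let $0<\tau<1/L$, and let $R$ be a real function on
$$\Omega:=\{(t,u):|t|<\tau,\ \alpha+ta(\alpha)<u<\beta+ta(\beta)\}.$$
Suppose that, for each $x\in(\alpha,\beta)$, both $R(t,x+ta(x))$ and $R(t,x+t\tilde a(x))$ are polynomials in $t$ of degree at most $d$. Then $R$ is a polynomial in $(t,u)$ of total degree at most $d$.
\end{lemma}

When $d=1$, the equations at the crossing points of the lines are those of an infinitesimal motion of a complete bipartite framework. The exceptional role of conics in that problem is known from Bolker and Roth~\cite{BR} and Whiteley~\cite{whiteley}. Conics reappear below for every $d$, and the Lipschitz condition excludes them. Summing over the intersections of a curve with a moving line is the classical trace construction of Abel's theorem; see~\cite{griffiths}. We need two standard facts. An irreducible complex plane curve of degree $n$ meets a generic line in $n$ distinct points. Two coprime forms in three variables have finitely many common projective zeros (B\'ezout).

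\begin{proof}
To $\xi\in\Cb^2$, associate the line $\ell_\xi:=\{(t,u):u=\xi_1+t\xi_2\}$. Let $\Gamma_J$ and $\tilde\Gamma_J$ be the graphs of $a$ and $\tilde a$ over an open interval $J\subset(\alpha,\beta)$. We omit $J$ when it is $(\alpha,\beta)$. The map $(t,x)\mapsto(t,x+ta(x))$ is a homeomorphism from $(-\tau,\tau)\times(\alpha,\beta)$ onto $\Omega$, and the same holds for $\tilde a$. For $\xi\in\Gamma\cup\tilde\Gamma$, let $R_\xi(t)$ be the polynomial $R(t,\xi_1+t\xi_2)$.

If $\xi_2\neq\eta_2$, the lines $\ell_\xi$ and $\ell_\eta$ cross at $t(\xi,\eta):=(\eta_1-\xi_1)/(\xi_2-\eta_2)$. Call $J$ \emph{short} if $\xi_2\neq\eta_2$ and $|t(\xi,\eta)|<\tau$ for all $\xi\in\Gamma_J$ and $\eta\in\tilde\Gamma_J$. Every point of $(\alpha,\beta)$ belongs to a short interval.

\mds

\emph{Step 1: $R$ is rational on some nonempty open set.}
Suppose not, and let $J$ be short. Choose distinct $\eta^0,\ldots,\eta^d\in\tilde\Gamma_J$. For $\xi\in\Gamma_J$, the nodes $t(\xi,\eta^i)$ are distinct, and $R_\xi$ equals $R_{\eta^i}$ at the $i$-th node. By Lagrange interpolation, $R_\xi(t)=P(t,\xi)$, where $P$ is a polynomial in $(t,\xi)$ divided by a polynomial $\delta(\xi)$ without zeros on $\Gamma_J$. For a fixed $\eta\in\tilde\Gamma_J$, the identity
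\begin{equation}
P\big(t(\xi,\eta),\xi\big)=R_\eta\big(t(\xi,\eta)\big)
\label{eq:cross}
\end{equation}
holds for $\xi\in\Gamma_J$. Clearing denominators, we see that it holds for every $\xi$ in the complex Zariski closure of $\Gamma_J$ such that $\delta(\xi)\neq0$ and $\xi_2\neq\eta_2$.

Since $\Gamma_J$ is infinite, this closure contains an irreducible curve $\Vc$ that meets $\Gamma_J$. Let $n$ be its degree. The polynomial $\delta$ has finitely many zeros on $\Vc$. For $(t,u)$ outside a proper algebraic subset, there are exactly $n$ points $\xi^1,\ldots,\xi^n\in\Vc$ whose lines pass through $(t,u)$, and none is a zero of $\delta$. Being symmetric in these points, the quantities
$$\bar P:=\frac1n\sum_{i=1}^nP(t,\xi^i),\qquad s_r:=\sum_{i=1}^n\{P(t,\xi^i)-\bar P\}^r$$
are rational functions of $(t,u)$. Suppose moreover that $(t,u)\in\Omega\cap\ell_\eta$, with $\eta\in\tilde\Gamma_J$. If $\xi^i\neq\eta$, then $\xi^i_2\neq\eta_2$ and $t(\xi^i,\eta)=t$. So~(\ref{eq:cross}) gives $P(t,\xi^i)=R(t,u)$.

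If $\tilde\Gamma_J\not\subset\Vc$, a subarc of $\tilde\Gamma_J$ avoids $\Vc$, and $R=\bar P$ on a nonempty open set. Hence $\tilde\Gamma_J\subset\Vc$. Still, at least $n-1$ of the values $P(t,\xi^i)$ equal $R(t,u)$, so that
$$s_2=n(n-1)(R-\bar P)^2,\qquad s_3=-n(n-1)(n-2)(R-\bar P)^3.$$
If $n\geq3$, then $R=\bar P$ or $R=\bar P-s_3/\{(n-2)s_2\}$ on a nonempty open set. Hence $n\leq2$. The curve $\Vc$ is the Zariski closure of its infinite subset $\tilde\Gamma_J$. We can thus repeat the argument with the two families exchanged and the same $\Vc$, which gives $\Gamma_J\subset\Vc$.

Write the equation of $\Vc$ as $f_0y^2+f_1(x)y+f_2(x)=0$, with $\deg f_i\leq i$. For every $x\in J$, it has the two distinct roots $a(x)$ and $\tilde a(x)$. So $f_0\neq0$, and $(a-\tilde a)^2=(f_1^2-4f_0f_2)/f_0^2$ on $J$. This holds for every short interval, so $(a-\tilde a)^2$ is a polynomial of degree at most two on $(\alpha,\beta)$. By the Lipschitz condition, it has double zeros at $\alpha$ and at $\beta$. It must vanish, a contradiction.

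\mds

\emph{Step 2: propagation.}
We now have coprime polynomials $N$ and $M\neq0$ such that $MR-N$ vanishes on a nonempty open set. Let $\Omega_0$ be the interior of its zero set in $\Omega$. The function $MR-N$ is a polynomial along each line of the two families. If such a line meets $\Omega_0$, so do the nearby lines of its family, and its whole trace on $\Omega$ lies in $\Omega_0$. In particular, the open set $O:=\{x:(0,x)\in\Omega_0\}$ is nonempty. If a short interval $J$ contains a point $x\in O$, the line $\ell_{(x,a(x))}$ crosses all the lines $\ell_\eta$, $\eta\in\tilde\Gamma_J$, inside $\Omega_0$. Then $J\subset O$. By connectedness, $O=(\alpha,\beta)$, and $MR=N$ on $\Omega$.

\mds

\emph{Step 3: there is no denominator.}
The case $N=0$ is trivial. Otherwise, write
$$s^d\,N(t/s,u/s)/M(t/s,u/s)=\hat N(s,t,u)/\hat M(s,t,u),$$
where $\hat N,\hat M$ are coprime forms that reduce to $N,M$ at $s=1$. As $\deg\hat N=\deg\hat M+d$, it suffices to show that $\hat M$ is constant. Suppose it is not.

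For $\xi\in\Gamma\cup\tilde\Gamma$, consider the plane $E_\xi:=\{(s,t,u)\in\Cb^3:u=s\xi_1+t\xi_2\}$. On this plane, $\hat N$ is the product of $\hat M$ and the polynomial $s^dR_\xi(t/s)$. So every zero of $\hat M$ in $E_\xi$ is a zero of $\hat N$. The common zeros form finitely many distinct lines $\Cb b$, $b\in\Bc$. A nonconstant form has a nontrivial zero in every plane. Hence each $\xi\in\Gamma\cup\tilde\Gamma$ belongs to one of the proper affine subspaces $\Lambda_b:=\{\xi\in\Rb^2:b\in E_\xi\}$.

Let $\Bc_0$ be the set of those $b$ for which $\Lambda_b$ contains infinitely many points of $\Gamma\cup\tilde\Gamma$. For $b\in\Bc_0$, $\Lambda_b$ is a line, and $b$ can be taken real. These lines cover all but finitely many points of $\Gamma\cup\tilde\Gamma$. They therefore cover its closure, which is a simple closed curve. A finite union of concurrent lines, or of parallel lines, contains no such curve. It follows that $\Bc_0$ spans $\Cb^3$.

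Fix $b\in\Bc_0$. Infinitely many of the planes $E_\xi$, $\xi\in\Gamma\cup\tilde\Gamma$, contain $b$ and no other element of $\Bc$. On each of them, $\hat M$ is a binary form that vanishes only on $\Cb b$, hence a power of a linear form that vanishes at $b$. So the directional derivative $\partial_b\hat M$ vanishes on infinitely many planes, and it is identically zero. Since $\Bc_0$ spans $\Cb^3$, $\hat M$ is constant, a contradiction.
\end{proof}

\end{document}
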